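# EXACT CONDITIONS FOR THE LIMIT THEORY OF REARRANGED QUANTILE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted quantile curve that is not monotone can be repaired by sorting its values. The functional central limit theorem for the sorted curve is known for continuously differentiable population curves, away from their critical values. This paper assumes only that the population curve is continuous and nonconstant. It finds a necessary and sufficient condition for the sorting operator to be Hadamard differentiable in continuous directions, locally uniformly in the quantile index and the covariates. The conditional law on the level sets of the curve must vary continuously, and the mass of tied values must be evenly spread at small scales. When the original estimator has a continuous Gaussian limit, this condition gives a Gaussian limit for the sorted curve. If the original limit is nondegenerate on level sets, the condition is also necessary, even for asymptotic tightness. For degenerate limits we obtain a corresponding exact condition when the values of the curve have a doubling distribution. The limit theorem holds for some nowhere differentiable curves and for some curves with a singular distribution. It fails for a polynomial curve whose formal limit is a continuous Gaussian process.

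## 1. Introduction

Linear quantile regression is the leading instance of the problem. A fit $\hat Q(u,x)=x'\hat\beta(u)$, computed separately for each $u$, need not increase in $u$. Chernozhukov, Fernández-Val and Galichon (2006, 2010), henceforth CFG, replace it by the quantile function $\hat Q^*(u|x)$ of the variable $\hat Q(V,x)$, with $V$ uniform on $[0,1]$. Suppose that

$$\sqrt n(\hat Q-Q)\Rightarrow G \tag{1.1}$$

in the uniform norm, where $G$ is a centered Gaussian process with continuous paths. Their main result (Proposition 5 of the 2006 version) can be written as

$$\sqrt n\big(\hat Q^*(u|x)-Q^*(u|x)\big)\Rightarrow \int G(v,x)\,\pi_{Q^*(u|x),x}(dv), \tag{1.2}$$

where $\pi_{y,x}$ is the law of $V$ given $Q(V,x)=y$. They require $Q$ to be continuously differentiable, with restrictions on its critical points, and the convergence is uniform over compact sets of regular values.

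No derivative of $Q$ appears in (1.2). The purpose of this paper is to determine, among all continuous curves that are nonconstant for each $x$, those for which (1.2) holds. The answer has two parts:

(1) The law $\pi_{y,x}$ must be weakly continuous in $(y,x)$.

(2) Weight the distribution of $Q(V,x)$ by the dispersion of $\pi_{y,x}$. Nearby short intervals of equal length must receive the same weighted mass, up to an error that is negligible relative to the unweighted mass of either one.

The second requirement is empty where the curve is one-to-one. Where $\pi_{y,x}$ is not a point mass, it says that the distribution function $F(y|x)$ of $Q(V,x)$ satisfies, locally uniformly,

$$\frac{F(y+t|x)-F(y|x)}{F(y|x)-F(y-t|x)}\to1\qquad\text{as }t\downarrow0. \tag{1.3}$$

A positive continuous density implies (1.3), but no density is needed.

Proposition 3 shows that (1) and (2) together are equivalent to differentiability of the sorting operator in all continuous directions. Proposition 4, the main result, shows that they imply (1.2). It also shows that, if $G$ is nondegenerate on the level sets of $Q$, their failure destroys asymptotic tightness, so that no other tight limit can replace (1.2). For an arbitrary Gaussian $G$, including the finite-dimensional limits of parametric estimators, it gives an exact condition provided that the law of $Q(V,x)$ is doubling. The index $v$ may be multivariate throughout.

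The closest earlier results are those of CFG and of Chernozhukov, Fernández-Val and Luo (2018). The latter treat smooth multivariate functions at regular values. They also allow the law of $V$ to be estimated, which we do not. Both papers give sufficient conditions only. Mossino and Temam (1981) differentiate the rearrangement of a general function in a weak sense, and Lemma 1 below is their result. The conditional mean in (1.2) is also familiar from the sensitivity analysis of quantiles (Gourieroux, Laurent and Scaillet, 2000).

Other work concerns different modes of convergence. Anevski and Fougères (2019) obtain pointwise limits for rearranged nonparametric estimators, and Dette, Kroll and Volgushev (2026) treat flat targets for histogram and copula estimators. Beare and Kaji (2025) give an exact condition for the sample quantile process to converge in $L^1$. Aussedat (2026) studies the effect of small symmetric shifts on a measure in $p$-Wasserstein distance, $p<\infty$, and finds singular measures for which the effect is negligible.

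Property (1.3) comes from the theory of quasiconformal maps, where such functions are called symmetric (Carleson, 1967; Gardiner and Sullivan, 1992). Our proofs magnify the distribution near a level and pass to a limit, in the manner of the tangent measures of Preiss (1987).

## 2. Rearranged Quantile Curves: Analytical and Empirical Properties

Let $(\mathcal V,d)$ be a compact connected metric space, scaled to have diameter at most one. Let $\lambda$ be an atomless probability measure on $\mathcal V$ with full support, and let $V\sim\lambda$. The case of CFG is $\mathcal V=[0,1]$ with Lebesgue measure. The covariate $x$ ranges over a compact metric space $\mathcal X$, and $\mathcal{VX}=\mathcal V\times\mathcal X$. The space $\ell^\infty(\mathcal{VX})$ consists of the bounded functions that are measurable in $v$, and $C(\mathcal{VX})$ of the continuous ones. The following assumption is maintained throughout:

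*$Q\in C(\mathcal{VX})$, and $Q(\cdot,x)$ is nonconstant for every $x$.*

### 2.1. Basic Analytical Properties

For $R\in\ell^\infty(\mathcal{VX})$ put

$$F_R(y|x)=\lambda\{R(\cdot,x)\le y\},\qquad R^*(u|x)=\inf\{y:F_R(y|x)\ge u\},\quad 0<u\le1,$$

and $R^*(0|x)=R^*(0+|x)$. Write $F=F_Q$. Let $\mu_x$ be the law of $Q(V,x)$. Its support is the interval $\mathcal Y_x=Q(\mathcal V,x)$. The level sets of the curve are $\Lambda_{y,x}=\{v:Q(v,x)=y\}$.

We fix a relatively open subset $O$ of the compact set $\mathcal{YX}=\{(y,x):y\in\mathcal Y_x\}$, and put

$$O^*=\{(u,x)\in[0,1]\times\mathcal X:\ (Q^*(u|x),x)\in O\}.$$

The choice $O=\mathcal{YX}$ corresponds to uniformity over the whole domain. A point $(y,x)\in O$ is *interior* if $y$ is not an endpoint of $\mathcal Y_x$. Such a point has a neighborhood in $\mathbb R\times\mathcal X$ that lies in $O$.

The object of study is the difference quotient $D_th=[(Q+th)^*-Q^*]/t$. Rearrangement preserves order and commutes with adding constants, so

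$$|D_th(u,x)-D_th'(u,x)|\le\sup_v|h(v,x)-h'(v,x)|. \tag{2.1}$$

If $R$ is continuous, its law has connected support for each $x$. Hence $R^*$ is continuous on $[0,1]\times\mathcal X$, and $(-R)^*(u|x)=-R^*(1-u|x)$.

Call $h\in C(\mathcal{VX})$ a *regular direction* on $O$ if $D_th$ and $D_t(-h)$ both converge locally uniformly on $O^*$ as $t\downarrow0$. The two limits are not assumed to be related.

**Proposition 1** (Basic properties of regular directions). *Let $h$ be regular on $O$.*

1. *The conditional mean $E[h(V,x)\mid Q(V,x)=y]$ has a unique version $m_h(y,x)$ that is continuous on $O$. As $t\to0$ from either side, $D_th(u,x)\to m_h(Q^*(u|x),x)$ locally uniformly on $O^*$.*
2. *If $(y,x)\in O$ and $\lambda(\Lambda_{y,x})>0$, then $h(\cdot,x)$ is almost everywhere constant on $\Lambda_{y,x}$.*
3. *If $(y,x)\in O$ is not interior, then $h(\cdot,x)=m_h(y,x)$ everywhere on $\Lambda_{y,x}$.*

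By (2.1), the convergence in part 1 persists for $D_th_t$ whenever $h_t\to h$ in $\ell^\infty(\mathcal{VX})$. Thus, for the sorting operator, regularity is the same as Hadamard differentiability in the direction $h$.

### 2.2. Functional Derivatives

Both of our criteria use the following notion. A family of signed measures $\tau_x$ on the real line is *evenly spread* on $O$ if, for every compact $K\subset O$ and all $M,\epsilon>0$, there is $t_0>0$ such that

$$|\tau_x(I)-\tau_x(J)|\le\epsilon\,\mu_x(J) \tag{2.2}$$

whenever $(y,x)\in K$, $0<t<t_0$, and $I,J\subset[y-Mt,y+Mt]$ are intervals of length $t$. The intervals may be open, closed or half-open, and they need not meet $\mathcal Y_x$. Only the restriction of $\tau_x$ to the levels in $O$ matters, and we set $\tau_x=0$ elsewhere.

We begin with a single direction $h\in C(\mathcal{VX})$.

**Condition B($h$).**

(B1) The conditional mean $E[h(V,x)\mid Q(V,x)=y]$ has a version $m_h$ that is continuous on $O$.

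(B2) For every continuous $\psi:\mathbb R\to\mathbb R$ that vanishes near zero, the following measures are evenly spread on $O$:
$$\tau^\psi_x(I)=\int_{\{Q(\cdot,x)\in I\}}\psi\big(h(v,x)-m_h(Q(v,x),x)\big)\,\lambda(dv).$$

Say that $\mu$ is *doubling* on $O$ if each interior point of $O$ has a neighborhood $N_1\times N_2$ and a constant $C$ such that $\mu_{x'}(I)\le C\mu_{x'}(J)$ for all $x'\in N_2$ and all adjacent intervals $I,J\subset N_1$ of equal length. This holds, for instance, if there is a density that is bounded away from zero and infinity near each interior point.

**Proposition 2** (Derivative in one direction). *Condition B($h$) implies that $h$ is regular on $O$. If $\mu$ is doubling on $O$, the converse holds.*

When all directions are considered together, doubling can be dropped and the criterion involves $Q$ alone.

**Condition A.**

(A1) The conditional law of $V$ given $Q(V,x)=y$ has a version $\pi_{y,x}$ that is weakly continuous on $O$.

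(A2) For every $\delta>0$, the *tie measures* $\tau_{\delta,x}(dy)=w_\delta(y,x)\mu_x(dy)$ are evenly spread on $O$, where
$$w_\delta(y,x)=\iint\big(d(v,v')-\delta\big)_+\,\pi_{y,x}(dv)\,\pi_{y,x}(dv').$$

**Proposition 3** (Exact condition for Hadamard differentiability). *Every $h\in C(\mathcal{VX})$ is regular on $O$ if and only if Condition A holds. In that case, for every compact $K\subset O^*$, the map $R\mapsto R^*$ from $\ell^\infty(\mathcal{VX})$ to $\ell^\infty(K)$ is Hadamard differentiable at $Q$ tangentially to $C(\mathcal{VX})$, with derivative*

$$Dh(u,x)=\int h(v,x)\,\pi_{Q^*(u|x),x}(dv).$$

Where $\pi_{y,x}$ is not a point mass, the weight $w_\delta$ is continuous and positive for small $\delta$. There (A2) says that $\mu_x(I)/\mu_x(J)\to1$. This is equivalent to the locally uniform validity of (1.3): cover $I$ and $J$ by a grid of mesh $t/k$, compare adjacent cells, and let $k$ grow. Where $\pi_{y,x}$ is a point mass, (A2) says that the mass lying away from that point is negligible relative to every nearby interval of comparable length.

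### 2.3. Empirical Properties of $\hat Q^*$

Let $\mathcal H$ be the support of $G$ in $C(\mathcal{VX})$, which is a closed linear subspace. Say that $G$ is *nondegenerate on level sets* if

$$\operatorname{Var}\int G(v,x)\,\sigma(dv)>0$$

for every $(y,x)\in O$ and every nonzero finite signed measure $\sigma$ on $\Lambda_{y,x}$ of total mass zero.

**Proposition 4** (Exact condition for the functional limit theorem). *Suppose that (1.1) holds in $\ell^\infty(\mathcal{VX})$, with $G$ centered Gaussian and with continuous paths. The following are equivalent:*

*(i) $\sqrt n(\hat Q^*-Q^*)$ is asymptotically tight in $\ell^\infty(K)$ for every compact $K\subset O^*$;*

*(ii) every $h\in\mathcal H$ is regular on $O$;*

*(iii) for every compact $K\subset O^*$, $\sqrt n(\hat Q^*-Q^*)$ converges in law in $\ell^\infty(K)$ to a tight centered Gaussian process.*

*The limit in (iii) is $m_G(Q^*(u|x),x)$. Moreover:*

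1. *Condition A implies (i)–(iii), with the limit (1.2). If $G$ is nondegenerate on level sets, then (i)–(iii) are equivalent to Condition A.*
2. *If B($h$) holds for all $h\in\mathcal H$, then (i)–(iii) hold. If $\mu$ is doubling on $O$, the converse is true, with no further assumption on $G$.*

Under (ii), any bootstrap that is consistent for (1.1) is consistent for $\hat Q^*$, by Theorem 3.9.11 of van der Vaart and Wellner (1996).

Some nondegeneracy is needed in part 1, because the estimator $\hat Q=Q+\xi/\sqrt n$, with a scalar normal $\xi$, satisfies (iii) for every $Q$. If a level set consists of the points $v_1,\dots,v_k$, nondegeneracy only asks that the differences $G(v_j,x)-G(v_1,x)$, $j\ge2$, have a nonsingular covariance matrix.

Nondegeneracy also holds for linear quantile regression, correctly specified or not, under mild conditions. On a compact interval of indices, $G(u,x)$ has the covariance of

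$$x'J(u)^{-1}X\,\big(u-1\{Y<X'\beta(u)\}\big),$$

where $J(u)$ is a nonsingular matrix (Angrist, Chernozhukov and Fernández-Val, 2006). Suppose that $x\neq0$ and that $Y$ has an everywhere positive conditional density. Suppose also that $E[XX'1_S]$ is nonsingular, where $S$ is the event that $X'\beta(\cdot)$ is strictly increasing. If $\int G(u,x)\sigma(du)=0$ almost surely, then for almost every $X$ in $S$ the function

$$y\mapsto\int1\{y<X'\beta(u)\}\,x'J(u)^{-1}X\,\sigma(du)$$

is almost everywhere constant. It vanishes for large $y$, so the measure $x'J(u)^{-1}X\sigma(du)$ is zero. Letting $X$ run through a basis gives $\sigma=0$.

## 3. Theory for Probability Curves

The distribution curve $F$ obeys a simpler criterion. For $g\in C(\mathcal V)$ put $F^g(y|x)=\int g\,1\{Q(\cdot,x)\le y\}\,d\lambda$.

**Condition C.** The set $O$ is open in $\mathbb R\times\mathcal X$. For every $g\in C(\mathcal V)$, the derivative $f_g(y,x)=\partial_yF^g(y|x)$ exists and is continuous on $O$.

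**Proposition 5** (Derivative of the probability curve). *Let $O$ be open in $\mathbb R\times\mathcal X$. The quotient $(F_{Q+th}-F)/t$ converges locally uniformly on $O$ to a continuous limit as $t\to0$, for every $h\in C(\mathcal{VX})$, if and only if Condition C holds. In that case the limit is $-f_{h(\cdot,x)}(y,x)$. Under Condition C and (1.1),*

$$\sqrt n(F_{\hat Q}-F)\Rightarrow-f_{G(\cdot,x)}(y,x)\quad\text{in }\ell^\infty(K)\text{ for every compact }K\subset O.$$

**Corollary 1** (Primitive conditions). *Suppose that each point of $O$ either has a level set consisting of one point, or has a neighborhood on which Condition C holds with $f_1>0$. Then Condition A holds.*

The limit theorem of CFG is a special case. Let $\mathcal V=[0,1]$, let $\partial_vQ$ be continuous, and let $y$ be a regular value different from $Q(0,x)$ and $Q(1,x)$. (These two values must be counted as critical, since the number of roots can change there.) The implicit function theorem gives

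$$f_g(y,x)=\sum_k\frac{g(v_k)}{|\partial_vQ(v_k,x)|},$$

where the $v_k$ are the roots of $Q(v,x)=y$. Propositions 4 and 5 then give both parts of their result.

## 4. Illustrative Examples

In these examples $\lambda$ is Lebesgue measure, and $\mathcal V=[0,1]$ except in the last one. Covariates appear only in the first.

**Monotone curves.** Let $Q(\cdot,x)$ be strictly increasing for every $x$. Corollary 1 applies with $O=\mathcal{YX}$, so $\hat Q^*$ has the same limit $G$ as $\hat Q$, uniformly over the whole domain. If instead a nondecreasing $Q(\cdot,x)$ has a flat piece on which $G$ is not almost surely constant, then Propositions 1 and 4 show that tightness over the whole domain fails.

**A nowhere differentiable curve.** Let $Q$ be a Brownian path. Almost surely, its local time $\ell(y,s)$ is jointly continuous (Trotter, 1958), $\ell(y,1)$ is positive inside the range of the path (Ray, 1963), and the minimum and maximum are each attained once. Corollary 1 applies with $f_g(y)=\int g(s)\,\ell(y,ds)$. Hence (1.2) holds uniformly on $[0,1]$.

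**Folded curves.** Let $Q(v)=q(|2v-1|)$, with $q$ continuous and strictly increasing on $[0,1]$. Then $Q^*=q$ and $F=q^{-1}$. The law $\pi_y$ gives mass $1/2$ to each of the points $(1\pm F(y))/2$. So (A1) always holds, and the formal limit is always the continuous Gaussian process

$$\tfrac12\Big[G\big(\tfrac{1-u}2\big)+G\big(\tfrac{1+u}2\big)\Big].$$

Suppose that the two terms have a difference of positive variance for $0<u<1$. On an open set of interior levels, the limit theorem then holds if and only if (1.3) holds locally uniformly. Three cases are instructive.

(a) For $q(s)=(s^2-\frac14)^3$ the curve $Q$ is a polynomial. At $y=t$ the ratio in (1.3) tends to $2^{1/3}-1$. Tightness fails on every neighborhood of $u=1/2$.

(b) If $F$ has a monotone density with values in $[\frac12,2]$ and a dense set of jumps, tightness fails on every interval.

(c) There are strictly increasing singular functions $F$ that satisfy (1.3) locally uniformly (Carleson, 1967; Aleksandrov, Anderson and Nicolau, 1999). For these, the quantile curve has a Gaussian limit on every compact subset of $(0,1)$, although Condition C fails on every interval.

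**A one-dimensional limit process.** Let $\mathcal V=[0,1]^2$ and $Q(v)=q(v_1)$, with $q$ increasing and bi-Lipschitz. Let $G(v)=\xi v_2$, with $\xi$ standard normal. This process is degenerate on level sets, but $\mu$ is doubling. For $h(v)=v_2$, each $\tau^\psi$ is a constant multiple of $\mu$. By part 2 of Proposition 4, (1.3) is again the exact condition at interior levels.

## Appendix A. Proofs

A *test sequence* consists of points $(y_n,x_n)\to(y,x)$ in $O$, numbers $t_n\downarrow0$, and intervals $I_n,J_n$ of length $t_n$ contained in $W_n=[y_n-Mt_n,y_n+Mt_n]$, for a fixed $M$. We write

$$Q_n=Q(\cdot,x_n),\qquad \mu_n=\mu_{x_n},\qquad S_n=(Q_n-y_n)/t_n.$$

By compactness, $\tau$ is evenly spread if and only if $\tau_{x_n}(I_n)-\tau_{x_n}(J_n)=o(\mu_n(J_n))$ along every test sequence. Here $a_n=o(b_n)$ means that, for each $\epsilon>0$, eventually $|a_n|\le\epsilon b_n$. The value $b_n=0$ is allowed.

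### A.1. Proof of Proposition 1

We suppress $x$ when it is fixed.

**Lemma 1** (Mossino and Temam, 1981). *Let $h$ be continuous, $s\in[0,1]$ and $y=Q^*(s)$. As $t\downarrow0$,*

$$\int_0^sD_th\,du\to\min\Big\{\int h\phi\,d\lambda:\ 1\{Q<y\}\le\phi\le1\{Q\le y\},\ \int\phi\,d\lambda=s\Big\}.$$

*Proof.* For bounded $R$, the integral $\int_0^sR^*du$ is the minimum of $\int R\phi\,d\lambda$ over $0\le\phi\le1$ with $\int\phi\,d\lambda=s$. For $R=Q$, the minimizers are the functions $\phi$ in the display. If $\phi_t$ is a minimizer for $Q+th$ and $\phi_0$ is any minimizer for $Q$, then

$$\int h\phi_t\,d\lambda\le\int_0^sD_th\,du\le\int h\phi_0\,d\lambda.$$

Also $\int Q\phi_t\,d\lambda\le\int Q\phi_0\,d\lambda+2t\|h\|_\infty$. So every weak cluster point of $\phi_t$ in $L^2(\lambda)$ is a minimizer for $Q$, and the claim follows. □

Let $Dh$ and $D(-h)$ be the two limits in the definition of regularity. They are continuous on $O^*$. Lemma 1 gives

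$$\int_{F(a)}^{F(b)}Dh\,du=\int_{\{a<Q\le b\}}h\,d\lambda \tag{A.1}$$

whenever all levels in $[a,b]\cap\mathcal Y_x$ belong to $O$. The same identity holds with $F(b-)$ and $\{a<Q<b\}$. Hence $L=Dh+D(-h)$ integrates to zero over all these intervals.

Suppose that $u_0=F(y-)<u_1=F(y)$. By Lemma 1, on $(u_0,u_1)$ the function $Dh$ is the increasing rearrangement of the restriction of $h$ to $\Lambda_{y,x}$. Therefore $L(u_1)=-L(u_0)$ equals the essential oscillation of $h$ on that set. Since $Q(\cdot,x)$ is nonconstant, either $u_1<1$ or $u_0>0$.

If $u_1<1$, then $F(b)>u_1$ for $b>y$, and $F(b)\downarrow u_1$ as $b\downarrow y$. Averaging $L$ over $[u_1,F(b)]$ gives $L(u_1)=0$. If $u_0>0$, the same argument on the left gives $L(u_0)=0$. This proves part 2, and it shows that $Dh$ is constant on $[u_0,u_1]$.

Consequently $Dh(u,x)=m_h(Q^*(u|x),x)$ for some function $m_h$ on $O$. The map $(u,x)\mapsto(Q^*(u|x),x)$ is a continuous surjection between compact metric spaces. It is therefore a quotient map, and $m_h$ is continuous. By (A.1), $m_h$ is a version of the conditional mean. A continuous version is unique because $\mu_x$ has support $\mathcal Y_x$. Hence $m_{-h}=-m_h$, and part 1 follows from $D_{-t}h=-D_t(-h)$.

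Finally, if $y=\min\mathcal Y_x$, then

$$D_th(0,x)=\frac{\min(Q+th)-\min Q}{t}\to\min_{\Lambda_{y,x}}h\qquad\text{as }t\downarrow0.$$

Applying this to $h$ and $-h$ proves part 3. The upper endpoint is treated in the same way. □

### A.2. Proof of Proposition 2: sufficiency

Let $(u_n,x_n)\to(u,x)$ in $O^*$ and $t_n\downarrow0$. Put $y_n=Q^*(u_n|x_n)$ and $m_n=m_h(y_n,x_n)$. We show that

$$\limsup_n\,[D_{t_n}h(u_n,x_n)-m_n]\le0. \tag{A.2}$$

This is enough. Condition B is unchanged when $(Q,h,u)$ is replaced by $(-Q,-h,1-u)$, which gives the opposite inequality, and it is unchanged when $h$ is replaced by $-h$. Convergence along all such sequences to a continuous limit is locally uniform convergence. By continuity in $u$, we may assume that $0<u_n<1$.

*Step 1.* Put $H=2\|h\|_\infty$, $g_n=h(\cdot,x_n)-m_n$ and $e_n=h(\cdot,x_n)-m_h(Q_n,x_n)$. For each $M$ and large $n$, the function $e_n$ is defined on $\{|S_n|\le M\}$. On this set both functions are bounded by $H$, and $e_n-g_n\to0$ uniformly.

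Fix $\epsilon\in(0,1)$ and define

$$\varphi(s,e)=1\{0<s\le2\epsilon-e\}-1\{2\epsilon-e<s\le0\},\qquad \Phi_n=\int\varphi(S_n,e_n)\,d\lambda,$$

with the integral taken over $\{|S_n|\le H+2\}$. For large $n$,

$$\lambda\{S_n+g_n\le3\epsilon\}-\lambda\{S_n\le0\}\ge\Phi_n.$$

Since $\lambda\{S_n\le0\}\ge u_n$, the inequality $\Phi_n\ge0$ implies $D_{t_n}h(u_n,x_n)\le m_n+3\epsilon$. It remains to prove that $\Phi_n\ge0$ eventually.

*Step 2.* Choose a continuous $\chi$ with values in $[0,1]$ that vanishes near zero and equals one for $|e|\ge\epsilon/2$. Put $E_n=\{0<S_n\le\epsilon\}$ and $c_n=\lambda(E_n)$. For $|e|\le\epsilon/2$ we have $\varphi(s,e)\ge1\{0<s\le\epsilon\}$. Hence

$$\Phi_n\ge\int_{E_n}(1-\chi(e_n))\,d\lambda+\int\varphi(S_n,e_n)\chi(e_n)\,d\lambda. \tag{A.3}$$

Apply (B2) with $\psi=\chi$ and $J=(y_n,y_n+\epsilon t_n]$. For each $M$ it gives a constant $C_M$ such that, for large $n$,

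$$\int_{\{|S_n|\le M\}}\chi(e_n)\,d\lambda\le C_Mc_n. \tag{A.4}$$

In particular, for large $n$, $c_n=0$ implies $\Phi_n\ge0$.

*Step 3.* Suppose that $\Phi_n<0$ along a subsequence, so that $c_n>0$ along it. Let $\Gamma_n$ be the image of the measure $c_n^{-1}\chi(e_n)\lambda$ under $(S_n,e_n)$. By (A.4), a further subsequence converges vaguely on $\mathbb R\times[-H,H]$ to a Radon measure $\Gamma$.

Let $f$ be continuous and $0<l<\epsilon$. Apply (B2) with $\psi=\chi f$. In the scale of $S_n$, compare any fixed interval of length $l$ with a subinterval of $(0,\epsilon]$ of the same length. The latter has $\lambda$-mass at most $c_n$, so the error is $o(c_n)$. It follows that $\int f(e)\Gamma(ds,de)$ is translation invariant in $s$. Thus $\Gamma=\mathrm{Leb}\otimes\rho$ for a finite measure $\rho$, whose mass we denote by $|\rho|$.

The discontinuities of $\varphi$ form a $\Gamma$-null set, and $\int\varphi(s,e)\,ds=2\epsilon-e$. So (A.3) gives

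$$\liminf\Phi_n/c_n\ge1-\epsilon|\rho|+\int(2\epsilon-e)\,\rho(de)\ge1-\int e\,\rho(de).$$

By the definition of the conditional mean, $\int_{E_n}e_n\,d\lambda=0$. Therefore

$$\epsilon\,\Big|\int e\,\rho(de)\Big|=\lim c_n^{-1}\Big|\int_{E_n}(1-\chi(e_n))\,e_n\,d\lambda\Big|\le\epsilon/2.$$

Hence $\liminf\Phi_n/c_n\ge1/2$, a contradiction. This proves (A.2). □

### A.3. Proof of Proposition 2: necessity

The next lemma is also used for Proposition 3.

**Lemma 2.** *Let $h$ be regular on $O$, and let $(y_n,x_n)$ converge to an interior point $(y,x)$. Put $g=h(\cdot,x)-m_h(y,x)$.*

*(a) For each $r\in\mathbb R$ and $\epsilon>0$ there is $\eta>0$ such that, for large $n$, $|z-y|\le\eta$ and $0<t\le\eta$,*

$$\lambda\{Q_n+trg\le z-\epsilon t\}\le\lambda\{Q_n\le z\}\le\lambda\{Q_n+trg\le z+\epsilon t\}. \tag{A.5}$$

*(b) Let $t_n\downarrow0$ and $c_n>0$. Suppose that the image of $\lambda/c_n$ under $(S_n,g)$ converges vaguely to a Radon measure $\Gamma$. Then, for every continuous $f$, the measure $\int e^2f(e)\,\Gamma(ds,de)$ is a multiple of Lebesgue measure.*

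*Proof.* (a) Put $u=F(z|x_n)$. For small $\eta$ and large $n$, we have $u>0$ and $Q^*(u|x_n)=z$, and $(u,x_n)$ stays in a compact subset of $O^*$. By Proposition 1, $D_t(rh)=rD_{rt}h$ converges uniformly on that set. The continuity of $m_h$ and (2.1) then give

$$|(Q_n+trg)^*(u)-z|<\epsilon t$$

for small $\eta$ and large $n$. The definition of a quantile yields (A.5).

(b) Take $t=t_n$ and $z=y_n+at_n$ in (A.5). Integrate in $a$ against a nonnegative $\phi\in C_c^\infty(\mathbb R)$. With $\Theta(s)=\int_s^\infty\phi$, this gives, for large $n$,

$$\int[\Theta(S_n+rg+\epsilon)-\Theta(S_n)]\,d\lambda\le0\le\int[\Theta(S_n+rg-\epsilon)-\Theta(S_n)]\,d\lambda.$$

Both integrands are continuous, compactly supported functions of $(S_n,g)\in\mathbb R\times[-\|g\|_\infty,\|g\|_\infty]$. Divide by $c_n$, let $n\to\infty$, and then let $\epsilon\to0$. We obtain

$$\int[\Theta(s+re)-\Theta(s)]\,\Gamma(ds,de)=0\qquad\text{for all }r\in\mathbb R.$$

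By linearity this holds for every $\phi\in C_c^\infty(\mathbb R)$. Differentiating $k$ times at $r=0$ gives $\int\phi^{(k-1)}(s)\,e^k\,d\Gamma=0$. Thus the measure $M_k(ds)=\int e^k\,\Gamma(ds,de)$ has a polynomial density of degree at most $k-2$.

In particular, $M_2$ has a constant density. For $k>2$ we have $|M_k|\le\|g\|_\infty^{k-2}M_2$, so the density of $M_k$ is a bounded polynomial and is also constant. Uniform approximation of $f$ by polynomials completes the proof. □

Now let $h$ be regular and $\mu$ doubling. Proposition 1 gives (B1). To verify (B2), take a test sequence.

Suppose first that its limit $(y,x)$ is not interior. By part 3 of Proposition 1 and compactness, $h(\cdot,x_n)-m_h(Q_n,x_n)\to0$ uniformly on $\{Q_n\in W_n\}$. So $\tau^\psi_{x_n}$ eventually vanishes on $W_n$.

Suppose next that the limit is interior, and put $c_n=\mu_n(J_n)>0$. By doubling, the measures in Lemma 2(b) are locally bounded. Any subsequence has a further subsequence along which they converge and along which the rescaled endpoints of $I_n$ and $J_n$ converge. On $\{Q_n\in W_n\}$ the residual $h(\cdot,x_n)-m_h(Q_n,x_n)$ converges uniformly to $g$. Apply Lemma 2(b) with $f(e)=\psi(e)/e^2$ and with $f(e)=|\psi(e)|/e^2$. The second choice shows that the endpoints of the limiting intervals carry no mass. The first then shows that $\tau^\psi_{x_n}(I_n)/c_n$ and $\tau^\psi_{x_n}(J_n)/c_n$ have the same limit. □

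### A.4. Proof of Proposition 3

*Sufficiency.* We deduce B($h$) from Condition A for every continuous $h$. The function $m_h(y,x)=\int h(v,x)\,\pi_{y,x}(dv)$ is continuous. The measure $\tau_x^\psi$ has the continuous density

$$k(y,x)=\int\psi\big(h(v,x)-m_h(y,x)\big)\,\pi_{y,x}(dv)$$

with respect to $\mu_x$. Take a test sequence with limit $(y,x)$.

If $\pi_{y,x}$ is not a point mass, then $w_\delta(y,x)>0$ for some $\delta$. By the continuity of $w_\delta$, (A2) gives $\mu_n(I_n)-\mu_n(J_n)=o(\mu_n(J_n))$. The continuity of $k$ then gives (B2) along the sequence.

If $\pi_{y,x}$ is the point mass at $a$, then $m_h(y,x)=h(a,x)$. Choose $\delta$ so that, for $(y',x')$ near $(y,x)$, the integrand defining $k(y',x')$ vanishes when $d(v,a)\le3\delta$. For $(y',x')$ close enough we also have $\pi_{y',x'}\{d(\cdot,a)<\delta\}\ge1/2$. Hence

$$w_\delta(y',x')\ge\tfrac\delta2\,\pi_{y',x'}\{d(\cdot,a)>3\delta\},$$

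so that $|k|\le Cw_\delta$ near $(y,x)$ for some $C$. Since $w_\delta(y,x)=0$, we have $\tau_{\delta,x_n}(J_n)=o(\mu_n(J_n))$. By (A2), the same bound holds for $\tau_{\delta,x_n}(I_n)$. This gives (B2).

Proposition 2 shows that every $h$ is regular. Hadamard differentiability follows from Proposition 1 and (2.1).

*Necessity.* Suppose that every continuous $h$ is regular. Since $\lambda$ is atomless, part 2 of Proposition 1 shows that all level sets in $O$ are null. Thus $\mu_x$ has no atoms at levels in $O$.

By the uniqueness of continuous versions, $g\mapsto m_g(y,x)$ is a positive linear functional on $C(\mathcal V)$ that maps $1$ to $1$. It is therefore integration against a probability measure $\pi_{y,x}$. These measures satisfy (A1).

To prove (A2), fix $\delta>0$ and a test sequence with limit $(y,x)$. There are three cases.

*Case 1: $(y,x)$ is not interior.* By part 3 of Proposition 1, $\Lambda_{y,x}$ is a single point. Nearby level sets then have diameter less than $\delta$, so $\tau_{\delta,x_n}(W_n)=0$ eventually.

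For the other two cases, take $g\in C(\mathcal V)$ with $\int g\,d\pi_{y,x}=0$, and apply Lemma 2(a) to it. The right inequality in (A.5) with $r=1$, and the left inequality with $r=-1$, can be rewritten as

$$\lambda\{z-t(g-\epsilon)<Q_n\le z\}\le\lambda\{z<Q_n\le z+t(\epsilon-g)\}, \tag{A.6}$$

$$\lambda\{z<Q_n\le z+t(g-\epsilon)\}\le\lambda\{z-t(\epsilon-g)<Q_n\le z\}. \tag{A.7}$$

*Case 2: $(y,x)$ is interior and $\pi_{y,x}$ is not a point mass.* Choose $g$ and $c>0$ with $\pi_{y,x}\{g>2\}>c$. By weak continuity, this inequality persists near $(y,x)$. Put $H=1+\|g\|_\infty$. With $\epsilon=1$, inequalities (A.6) and (A.7) give

$$c\,\mu_n[z-t,z]\le\mu_n[z,z+Ht],\qquad c\,\mu_n[z,z+t]\le\mu_n[z-Ht,z]$$

for $z$ near $y$, small $t$ and large $n$. So extending a short interval near $y$ at both ends, by the fraction $1/H$ of its length, multiplies its mass by at most $1+2/c$.

Iterating this bound shows that the images $\nu_n$ of $\lambda/\mu_n(J_n)$ under $S_n$ are locally bounded. Let $\nu$ be a vague limit along a subsequence. By (A1), the corresponding measure $\Gamma$ in Lemma 2(b) is the product of $\nu$ and the law of $g$ under $\pi_{y,x}$. Since $\int g^2d\pi_{y,x}>0$, that lemma shows that $\nu$ is a multiple of Lebesgue measure. Hence $\mu_n(I_n)/\mu_n(J_n)\to1$. The continuity of $w_\delta$ gives (A2) along the sequence.

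*Case 3: $(y,x)$ is interior and $\pi_{y,x}$ is the point mass at $a$.* Put

$$\sigma_n(I)=\lambda\{Q_n\in I,\ d(\cdot,a)\ge\delta/2\}.$$

Since $\mathcal V$ has diameter at most one, $\tau_{\delta,x_n}\le2\sigma_n$. Choose a continuous $g\ge0$ with $g(a)=0$ and $g=2M+2$ on $\{d(\cdot,a)\ge\delta/2\}$. Fix an integer $k\ge1$, and take $\epsilon=1/k$ and $t=t_n$ in (A.6) and (A.7). For large $n$ and all $z\in W_n$,

$$\sigma_n[z-2Mt_n,z]\le\mu_n[z,z+t_n/k],\qquad \sigma_n[z,z+2Mt_n]\le\mu_n[z-t_n/k,z].$$

Divide $J_n$ into $k$ equal pieces, and let $[z,z']$ be a piece of least mass. Apply the first inequality at $z$ and the second at $z'$. Adding the mass of the piece itself gives

$$\sigma_n(W_n)\le3\mu_n[z,z']\le3\mu_n(J_n)/k.$$

As $k$ is arbitrary, $\tau_{\delta,x_n}(W_n)=o(\mu_n(J_n))$. This proves (A2). □

### A.5. Proof of Proposition 4

Put $t_n=n^{-1/2}$ and $Z_n=\sqrt n(\hat Q-Q)$, so that $\sqrt n(\hat Q^*-Q^*)=D_{t_n}Z_n$.

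*Step 1: (ii) implies (iii), and (iii) implies (i).* Under (ii), Proposition 1 and (2.1) give Hadamard differentiability tangentially to $\mathcal H$. The derivative $h\mapsto m_h(Q^*(u|x),x)$ is linear and continuous. The delta method (van der Vaart and Wellner, 1996, Theorem 3.9.4) gives (iii) with the stated limit. Convergence to a tight limit implies (i).

*Step 2: (i) implies (ii).* Fix $h\in\mathcal H$ and a compact rectangle $K=[a,b]\times B\subset O^*$ with $a<b$. Given $\epsilon>0$, the number $2\beta=P\{\|G-h\|_\infty<\epsilon\}$ is positive. By (i), there is a compact set $C\subset\ell^\infty(K)$ such that

$$\liminf P_*\{\operatorname{dist}(D_{t_n}Z_n,C)<\epsilon\}\ge1-\beta,$$

where $P_*$ denotes inner probability. The portmanteau theorem gives $\liminf P_*\{\|Z_n-h\|_\infty<\epsilon\}\ge2\beta$. So the two events intersect for large $n$, and (2.1) yields $\operatorname{dist}(D_{t_n}h,C)<2\epsilon$.

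Thus the sequence $D_{t_n}h$ is totally bounded in $C(K)$. For each $x\in B$, Lemma 1 determines the integrals of any cluster point over the subintervals of $[a,b]$. The cluster point is therefore unique, and $D_{t_n}h$ converges uniformly on $K$.

For $t_{n+1}<t\le t_n$ put $r=t/t_n$. Then $D_th=r^{-1}D_{t_n}(rh)$, and (2.1) gives

$$\|D_th-D_{t_n}h\|_\infty\le2(r^{-1}-1)\|h\|_\infty\to0.$$

So $D_th$ converges uniformly on $K$ as $t\downarrow0$. Every point of $O^*$ has such a rectangle as a neighborhood, and $-h\in\mathcal H$. This proves (ii).

*Step 3: a local form of (2.1).* Suppose that $|h|,|h'|\le H$, with $H>0$, and let $y=Q^*(u|x)$. We claim that

$$|D_th(u,x)-D_th'(u,x)|\le\sup\big\{|h(v,x)-h'(v,x)|:\ |Q(v,x)-y|\le3Ht\big\}. \tag{A.8}$$

Let $h''$ equal $h'$ on the set in (A.8) and $h$ elsewhere. The functions $Q+th'$ and $Q+th''$ have the same distribution function on $[y-2Ht,y+2Ht]$. Their $u$-quantiles lie in $[y-Ht,y+Ht]$, so they coincide. Applying (2.1) to $h$ and $h''$ gives (A.8).

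*Step 4: under nondegeneracy, (ii) implies Condition A.* Fix $h\in C(\mathcal{VX})$, $\epsilon>0$ and $(y,x)\in O$. By nondegeneracy and the Hahn–Banach theorem, the restrictions to $\Lambda_{y,x}\times\{x\}$ of the functions in $\mathcal H+\mathbb R$ are dense in $C(\Lambda_{y,x})$. Choose $h'\in\mathcal H+\mathbb R$ with $|h-h'|<\epsilon$ on that set. This direction is regular.

By compactness, $|h(v,x')-h'(v,x')|<\epsilon$ whenever $(Q(v,x'),x')$ is near $(y,x)$. By (A.8),

$$\limsup_{s,t\downarrow0}\ \sup|D_th-D_sh|\le2\epsilon,$$

where the supremum is over the $(u,x')$ for which $(Q^*(u|x'),x')$ lies in a small neighborhood of $(y,x)$. Finitely many such neighborhoods account for any compact subset of $O^*$. Since $\epsilon$ is arbitrary, $D_th$ converges locally uniformly. So every continuous direction is regular, and Proposition 3 gives Condition A.

Conversely, Condition A implies (ii) by Proposition 3. Part 2 follows from Proposition 2. □

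### A.6. Proof of Proposition 5

For necessity, fix $x$ and take $h=g\in C(\mathcal V)$. Let $\phi$ be smooth with compact support in the section of $O$ at $x$, and put $\Theta(s)=\int_s^\infty\phi$. Then

$$\int\phi\,\frac{F_{Q+tg}-F}{t}\,dy=\int\frac{\Theta(Q+tg)-\Theta(Q)}{t}\,d\lambda\to-\int\phi(Q)\,g\,d\lambda.$$

So the negative of the continuous limit is a density for $dF^g$, which is Condition C.

For sufficiency, note that $g\mapsto f_g(y,x)$ is positive and linear, so $|f_g-f_{g'}|\le\|g-g'\|_\infty f_1$. In particular, $f_{h(\cdot,x)}(y,x)$ is continuous on $O$.

Let $(y_n,x_n)\to(y,x)$ in $O$, $t_n\to0$, and $h_n\to h$ in $\ell^\infty(\mathcal{VX})$. Given $\epsilon>0$, choose a finite continuous partition of unity $(g_j)$ and numbers $a_j$ such that $|h_n(\cdot,x_n)-a_j|\le\epsilon$ on the support of $g_j$ for large $n$. Then $F_{Q+t_nh_n}(y_n|x_n)$ lies between the two numbers

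$$\sum_jF^{g_j}\big(y_n-t_n(a_j\pm\epsilon)\,\big|\,x_n\big).$$

By the mean value theorem, every cluster point of the difference quotient lies within $\epsilon f_1(y,x)$ of $-\sum_ja_jf_{g_j}(y,x)$. It therefore lies within $2\epsilon f_1(y,x)$ of $-f_{h(\cdot,x)}(y,x)$. This proves Hadamard differentiability, and the delta method gives the limit theorem. □

### A.7. Proof of Corollary 1

On the open set where Condition C holds with $f_1>0$, define $\int g\,d\pi_{y,x}=f_g(y,x)/f_1(y,x)$. This is a weakly continuous version of the conditional law. It is carried by $\Lambda_{y,x}$, since $f_g(y,x)=0$ when $g$ is supported away from that set. On this open set the tie measures have continuous densities and $\mu_x$ has a positive continuous density, so (A2) holds.

At each remaining point of $O$, let $\pi_{y,x}$ be the point mass on $\Lambda_{y,x}$. By compactness, nearby level sets lie in arbitrarily small neighborhoods of that point. Hence $\pi$ is continuous there, and each $w_\delta$ vanishes nearby. □
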